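# HALFWAY: Localizing Mechanism Shifts at the Limit of Sensor Smearing

Claude

*Autonomous unpublished manuscript*

## Abstract

When components share sensors, the latent recovered for one component also carries the states of others. We determine how much of this *smearing* root cause analysis (RCA) can survive in a linear acyclic system of $m$ components. Let $\varepsilon$ bound the relative error of the latents. Instead of naming the largest residual, our rule HALFWAY adds the squared residuals along the flow and names the component at which the sum passes one half of its total. It finds a single root cause for every $\varepsilon<1/\sqrt2$, and no method can guarantee this at $1/\sqrt2$. We also give the exact boundary under sensor noise. The largest residual is reliable only below $\varepsilon_\star=0.608\ldots$, and this constant marks a phase transition for all methods, at which the minimax number of fault samples jumps from order $\ln m$ to order $\sqrt m$. With $k$ root causes, two disjoint diagnoses become indistinguishable at smearing $(1+o(1))\pi^2/(8\ln k)$.

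## 1 Introduction

A thermometer between two turbines responds to both. Any estimate of one turbine's state that uses this thermometer is contaminated by its neighbour. The contamination enters a diagnosis twice. It distorts the relations fitted on healthy data, and it carries the fault into the latents of healthy components, including those upstream of the failure.

Prior work does not say how much contamination is too much. Residual methods identify root causes when the causal variables are observed exactly (Li et al., 2026; Schkoda & Janzing, 2026; Guo et al., 2026). Chen et al. (2024) allow unknown mixing but recover the shifted latents only up to their names. CULPRIT (Anonymous, 2026) builds one named latent per component from shared sensors, regresses it on its parents, and ranks the residuals. Its guarantee requires that, after smearing, the residual shifts of the root causes exceed all others. That condition depends on the fitted coefficients and on which components failed, and it leaves open what a different method could achieve.

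In this paper, we ask for the largest smearing under which *any* method can name the root cause. The answer rests on one observation. Smearing can take a large share of the evidence away from the root cause, but it can move only a limited share across any one cut of the flow. The root cause therefore remains the median of the evidence after it has stopped being the maximum.

We make three contributions.

- We find the exact region of smearing and noise in which a single root cause is identifiable, and one closed-form rule that covers it (Theorem 3.1).
- We determine the minimax number of fault samples. It changes order exactly where the largest residual stops being reliable (Theorem 3.2).
- We find the asymptotically sharp smearing at which two disjoint sets of $k$ root causes become indistinguishable (Theorem 3.4).

## 2 Shift Localization under Bounded Smearing

Unmarked norms are Euclidean or spectral. The matrix $P_j$ projects onto the first $j$ coordinates, and $P_j^\perp=I-P_j$.

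**System.** The components $1,\dots,m$ are numbered along the flow, so every edge runs from a lower to a higher index. Their states $z_t$ and recovered latents $\hat z_t$ satisfy

$$z_t=Bz_t+D\zeta_t,\qquad \hat z_t=Mz_t+\nu_t. \tag{1}$$

Here $B$ vanishes off the edges and $D$ is positive diagonal. Hence $z_t=L\zeta_t$, with $L=(I-B)^{-1}D$ lower triangular. In the healthy environment, $\zeta_t$ has mean zero and identity covariance. The noise $\nu_t$ has mean zero and is uncorrelated with $\zeta_t$. Its coordinates may be correlated with each other. A system is *Gaussian* when the pairs $(\zeta_t,\nu_t)$ are Gaussian and independent over time.

**Fault.** A fault adds a constant $\vartheta\ne0$ to $\zeta_t$. The root causes are the nonzero coordinates of $\vartheta$. A method sees the edges and the latents, and does not know $B$, $D$ or $M$.

**Definition 2.1 (Smearing and noise levels).** Let $0<\varepsilon<1$ and $\eta\ge0$. A system has *smearing at most $\varepsilon$* and *noise at most $\eta$* when, in the healthy environment,

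$$\operatorname{Cov}(Mz_t-z_t)\preceq\varepsilon^2\operatorname{Cov}(z_t),\qquad \operatorname{Cov}(\nu_t)\preceq\eta\operatorname{Cov}(Mz_t).$$

We write $\rho=\sqrt{1-\varepsilon^2}$.

The first condition says that mixing distorts each linear combination of the states by at most $\varepsilon$ times its standard deviation. The states may be expressed in any units. In units where each latent has gain one, $M-I$ is the smearing matrix $H$ of CULPRIT.

**Whitened shift.** Let $\Sigma=GG^\top$ be the Cholesky factorization of the healthy covariance of $\hat z_t$, and let $\mu=ML\vartheta$ be its mean under the fault. Put

$$\xi=G^{-1}\mu,\qquad F(j)=\frac{\xi_1^2+\dots+\xi_j^2}{\xi_1^2+\dots+\xi_m^2}. \tag{2}$$

The entry $\xi_c$ is the standardized shift of latent $c$ after regression on all earlier latents. Without smearing or noise, $\xi=\vartheta$.

## 3 HALFWAY: From Whitened Shifts to Sharp Thresholds

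The *maximum rule* returns $\arg\max_c|\xi_c|$. The *$\tau$-quantile rule* returns the first $j$ with $F(j)>\tau$. HALFWAY is the case $\tau=1/2$. Appendices B to D contain the proofs.

### 3.1 Identifying One Root Cause

**Theorem 3.1 (Exact boundary).** *Let $m\ge2$. Consider systems with smearing at most $\varepsilon$, noise at most $\eta$ and one root cause.*

*(i) If*

$$(1+\eta)\,\varepsilon(1+\varepsilon)<\rho(1+\rho), \tag{3}$$

*the quantile rule with $\tau=2\varepsilon\rho/(1+2\varepsilon\rho)$ returns the root cause. If $\eta=0$, HALFWAY does so for every $\varepsilon<1/\sqrt2$.*

*(ii) If Equation 3 fails, two such Gaussian systems have the same edges, the same laws of the latents in both environments, and different root causes.*

The guarantee does not depend on the graph, the coefficients, the size of the fault or $m$. Without noise, Equation 3 reads $\varepsilon<1/\sqrt2$. Noise as strong as the signal, $\eta=1$, still permits $\varepsilon=0.52$.

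### 3.2 A Phase Transition in the Number of Fault Samples

Consider noise-free Gaussian systems with smearing at most $\varepsilon$ and one root cause $r$, with $|\vartheta_r|\ge1$. A method receives the edges, $\Sigma$ and $n$ fault samples. Let $n^\star(m,\varepsilon)$ be the least $n$ at which some method returns $r$ with probability at least $3/4$ in every such system.

**Sample rules.** Let $y$ be $\sqrt n\,G^{-1}$ times the sample mean of the latents. The maximum rule returns $\arg\max_c|y_c|$. HALFWAY forms $\hat E_j=\sum_{c\le j}(y_c^2-1)$ and returns the first $j$ with $\hat E_j>\hat E_m/2$, or $m$ if there is none.

**The critical level.** Define $\varepsilon_\star$ by

$$\sqrt{1-\varepsilon_\star^2}=\max_{0\le b\le1/\sqrt2}\frac{b\sqrt{1-2b^2}}{1-b}. \tag{4}$$

The maximizer $b_\star\approx0.5970$ solves $2b^3-4b^2+1=0$, and $\varepsilon_\star\approx0.6081$.

**Theorem 3.2 (Three phases).** *Let $m\ge4$ and $\gamma=1/2-\varepsilon^2$.*

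*(i) If $\varepsilon<\varepsilon_\star$, then $n^\star\asymp\ln m$, with constants depending only on $\varepsilon$. The maximum rule attains this order.*

*(ii) If $\varepsilon_\star\le\varepsilon<1/\sqrt2$, then*

$$n^\star\asymp\frac{\sqrt m}{\gamma}+\frac1{\gamma^2},$$

*with absolute constants. HALFWAY attains this order. The lower bound already holds on one known graph with fewer than $2m$ edges.*

*(iii) If $\varepsilon\ge1/\sqrt2$, then $n^\star=\infty$.*

**Why does one rule set the limit for all methods?** At $\varepsilon_\star$, a healthy component can tie with the root cause. The remaining evidence then lies on the opposite side of the root cause, and it is the only thing that breaks the tie. Smearing can spread it thinly over half the system, where detecting it takes order $\sqrt m$ samples.

The middle phase is the price of not knowing the mechanisms. The last phase remains even when they are known.

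**Proposition 3.3 (Known mechanisms).** *Suppose the method also knows $L$. (i) If $\varepsilon<1/\sqrt2$, then $n\ge8\ln(8m)/(\rho-\varepsilon)^2$ samples suffice. (ii) At $\varepsilon=1/\sqrt2$, for every $L$ and every two components, there are two choices of $M$ that make their faults indistinguishable.*

### 3.3 Several Root Causes

Let $\varepsilon_k$ be the infimum of the smearing levels at which two noise-free systems, of any common size, share $(\Sigma,\mu)$ while having *disjoint* sets of at most $k$ root causes. Theorem 3.1 gives $\varepsilon_1=1/\sqrt2$.

**Theorem 3.4 (Logarithmic loss).** *In a noise-free system with smearing at most $\varepsilon$ and at most $k$ root causes,*

$$\max_j\Big|F(j)-\frac{\|P_j\vartheta\|^2}{\|\vartheta\|^2}\Big|\le\varepsilon,\qquad \angle(\xi,\vartheta)\le\Big(3+\frac2\pi\ln k\Big)\ln\frac1{1-\varepsilon}. \tag{5}$$

*For $k\ge16$,*

$$1-\exp\Big(-\frac{\pi^2}{8\ln k+12\pi}\Big)\le\varepsilon_k\le\frac{\pi^2}{8\ln k-12}. \tag{6}$$

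*In particular, $\varepsilon_k=(1+o(1))\pi^2/(8\ln k)$.*

The cumulative profile of a fault is therefore stable for any number of root causes, while their identities are not. In the construction behind Equation 6, a fault on all odd components produces the same data as a fault on all even components, at a smearing that tends to zero.

## 4 Comparison with the Separated Displacement

CULPRIT regresses each latent on its parents only. We compare with its population version without a ridge penalty. In a Gaussian system, its separated displacement orders the components by the absolute mean shift of these standardized residuals.

**Proposition 4.1 (Regression on parents).** *In a noise-free system with one root cause and smearing $\varepsilon<1/2$, the root cause has the strictly largest absolute residual shift, on every acyclic graph.*

On a complete graph this ranking is the maximum rule, so the constant $1/2$ cannot be raised above $\varepsilon_\star$ (Lemma C.2).

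**A root cause ranked last.** By Lemma B.1, there is a system on the complete graph of three components, with smearing $\sqrt7/4\approx0.66$, in which $\xi=Q\vartheta$ for

$$Q=\frac14\begin{pmatrix}3&\sqrt6&1\\-\sqrt6&2&\sqrt6\\1&-\sqrt6&3\end{pmatrix},$$

up to the signs of the columns. A fault on component 2 gives the following shares.

| Component | 1 | 2 (root cause) | 3 |
|---|---|---|---|
| Share of the squared shift | 3/8 | 1/4 | 3/8 |
| Cumulative share $F$ | 3/8 | **5/8** | 1 |

The separated displacement ranks the root cause last. HALFWAY returns it.

## 5 Conclusion

Smearing imposes two limits on the localization of one root cause. At $0.608\ldots$, logarithmically many fault samples stop being enough. At $1/\sqrt2$, no number of samples is enough. Between the two, the median of the evidence along the flow is optimal up to constants. With $k$ root causes, the tolerable smearing decays as $\pi^2/(8\ln k)$.

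## References

C. F. Alcala and S. J. Qin. Reconstruction-based contribution for process monitoring. *Automatica*, 45:1593–1600, 2009.

Anonymous. CULPRIT: Localizing mechanism shifts from shared sensors under varying conditions. Under review at ICLR 2027, 2026.

W. Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis*, 20:208–233, 1975.

T. Chen, K. Bello, F. Locatello, B. Aragam, and P. Ravikumar. Identifying general mechanism shifts in linear causal representations. *NeurIPS*, 2024.

Z. Drmač, M. Omladič, and K. Veselić. On the perturbation of the Cholesky factorization. *SIAM Journal on Matrix Analysis and Applications*, 15:1319–1332, 1994.

A. Edelman and W. Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numerical Linear Algebra with Applications*, 2:243–250, 1995.

X. Guo, F. Xie, Z. Li, J. Li, Y. Zeng, Z. Geng, R. Cai, and K. Zhang. Discovering multiple root causes with few anomalous samples: A causal graphical approach under mean-shift interventions. arXiv:2612.09795, 2026.

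G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

D. M. Hawkins. Regression adjustment for variables in multivariate quality control. *Journal of Quality Technology*, 25:170–182, 1993.

Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

J. Li, B. B. Chu, I. F. Scheller, J. Gagneur, and M. H. Maathuis. Root cause discovery via permutations and Cholesky decomposition. *Journal of the Royal Statistical Society B*, 88:779–798, 2026.

M. Lin and G. Sinnamon. The generalized Wielandt inequality in inner product spaces. *Eurasian Mathematical Journal*, 3:72–85, 2012.

R. L. Mason, N. D. Tracy, and J. C. Young. Decomposition of $T^2$ for multivariate control chart interpretation. *Journal of Quality Technology*, 27:99–108, 1995.

R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, 14:1152–1167, 1993.

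D. Schkoda and D. Janzing. Root cause analysis of outliers in unknown cyclic graphs. *AISTATS*, 2026.

H. Suhr, D. Kaltenpoth, and J. Vreeken. Root cause analysis of measurement and mechanistic anomalies. arXiv:2601.23026, 2026.

J. A. Westerhuis, S. P. Gurden, and A. K. Smilde. Generalized contribution plots in multivariate statistical process monitoring. *Chemometrics and Intelligent Laboratory Systems*, 51:95–114, 2000.

## A Related Work

**Root cause analysis.** Equation 1 is the latent model of CULPRIT (Anonymous, 2026). Its Proposition C.9 exhibits two indistinguishable components without quantifying the smearing needed. Li et al. (2026) search for an order in which the Cholesky-whitened shift has one nonzero entry. Schkoda & Janzing (2026) read a shortlist from the support of the precision-weighted shift, and allow cycles and hidden variables. Guo et al. (2026) identify any number of root causes from the support of the parent-adjusted shift. Arbitrarily small smearing can destroy these supports. Suhr et al. (2026) distinguish faulty readings from faulty mechanisms, with exact readings in the healthy regime. We assume a known order, which several of these works do not need, and we allow persistent unknown mixing. To our knowledge, the quantile rule and the thresholds of Section 3 are new.

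**Process monitoring.** The vector $\xi$ is the classical sequential regression adjustment, and its squares decompose Hotelling's statistic (Hawkins, 1993; Mason et al., 1995). Smearing of contribution plots is well known (Westerhuis et al., 2000). Reconstruction-based contributions avoid the resulting misdiagnosis when the fault directions are known (Alcala & Qin, 2009). Here those directions are unknown.

**Mathematical tools.** We use the distance formula of Arveson (1975), the half-angle form of Wielandt's inequality (Lin & Sinnamon, 2012), and the random-sign lower bound for signal detection (Ingster & Suslina, 2003). A logarithmic loss in Cholesky perturbation is known (Drmač et al., 1994; Edelman & Mascarenhas, 1995), and the multiplier bound of Lemma D.1 is due to Mathias (1993). Theorem 3.4 replaces the dimension by the number of root causes and obtains the sharp constant for indistinguishability.

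## B Proofs for Identification

For an orthogonal matrix $Q$, let $s_j$ be the least singular value of its leading $j\times j$ block. Orthonormality of the rows and of the columns gives

$$\|P_jQP_j^\perp\|=\|P_j^\perp QP_j\|=\|P_jQ-QP_j\|=\sqrt{1-s_j^2}.$$

We write $\operatorname{gap}(Q)$ for the maximum of this quantity over $j$.

Arveson's distance formula states that, for every square matrix $Z$,

$$\min_{R\text{ lower triangular}}\|R-Z\|=\max_j\|P_jZP_j^\perp\|.$$

For real $Z$, taking real parts gives a real minimizer.

**Lemma B.1 (Smearing as a rotation).** *(i) Suppose the smearing is at most $\varepsilon$, and let $G_0$ be the Cholesky factor of $\operatorname{Cov}(Mz_t)$. Then $Q=G_0^{-1}ML$ is orthogonal and $\operatorname{gap}(Q)\le\varepsilon$.*

*(ii) Conversely, take any Cholesky factor $G_0$, any orthogonal $Q$ with $\operatorname{gap}(Q)\le\varepsilon$, and any $\vartheta$. On the complete graph there is a Gaussian system with smearing at most $\varepsilon$ in which $Mz_t$ has covariance $G_0G_0^\top$ and fault mean $G_0Q\vartheta$. Its fault equals $\vartheta$ up to the signs of the entries.*

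*Proof.* (i) Put $T=L^{-1}ML$. The smearing condition is equivalent to $\|T-I\|\le\varepsilon$, so $T$ is invertible. Factor $T=RQ$, with $R$ lower triangular with positive diagonal and $Q$ orthogonal. Then $ML=LRQ$, so $G_0=LR$. Since $P_jRP_j^\perp=0$,

$$\|P_jQ^\top P_j^\perp\|\le\|R-Q^\top\|=\|T-I\|\le\varepsilon.$$

(ii) Arveson's formula gives a lower triangular $R$ with $\|R-Q^\top\|\le\varepsilon$. Its singular values lie in $[1-\varepsilon,1+\varepsilon]$. Put $L=G_0R^{-1}$ and $M=G_0QL^{-1}$. Then $ML=G_0Q$, and $L^{-1}ML=RQ$ is within $\varepsilon$ of $I$. Wherever $L_{cc}<0$, flip the signs of column $c$ of $L$, of $\zeta^{(c)}$ and of $\vartheta_c$. This leaves $z_t$ unchanged and gives the form of Equation 1. □

**Lemma B.2 (Wielandt's inequality).** *Let two inner-product norms satisfy $\|x\|_1\le\|x\|_0\le\kappa\|x\|_1$. If a line and a nonzero subspace make angle $\psi$ in one of them and $\psi'$ in the other, then $\tan(\psi'/2)\le\kappa\tan(\psi/2)$.*

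*Proof.* Take unit vectors $x$ on the line and $y$ in the subspace at angle $\psi$, so that $\|x-y\|/\|x+y\|=\tan(\psi/2)$. In the other norm, this ratio is at most $\kappa\tan(\psi/2)$. Its square there is $(1-w)/(1+w)$, where $w=2\langle x,y\rangle/(\|x\|^2+\|y\|^2)\le\cos\psi'$. Hence the ratio is at least $\tan(\psi'/2)$. □

*Proof of Theorem 3.1.* Put $\delta=\arcsin\varepsilon$, $\kappa=\sqrt{1+\eta}$ and

$$t_-=\tan\frac\delta2=\frac{\varepsilon}{1+\rho},\qquad t_+=\tan\Big(\frac\pi4-\frac\delta2\Big)=\frac{\rho}{1+\varepsilon}.$$

Equation 3 says that $\kappa^2t_-<t_+$. Define $\psi_*$ by $\tan(\psi_*/2)=\sqrt{t_-t_+}$. Since $t_-t_+=(\varepsilon+\rho-1)/(\varepsilon+\rho+1)$, we have $\cos\psi_*=1/(\varepsilon+\rho)$ and $\sin^2\psi_*=\tau$.

(i) Let $r$ be the root cause. Lemma B.1 gives

$$\|P_jQe_r\|\le\varepsilon\quad(j<r),\qquad\|P_j^\perp Qe_r\|\le\varepsilon\quad(j\ge r). \tag{7}$$

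Without noise, $F(j)=\|P_jQe_r\|^2$. This is at most $\varepsilon^2$ before $r$ and at least $1-\varepsilon^2$ from $r$ on, which proves the claim for HALFWAY.

With noise, let $\Sigma_0=G_0G_0^\top$, so that $\Sigma_0\preceq\Sigma\preceq\kappa^2\Sigma_0$. For $j<m$, let $\psi_j$ and $\psi_j^0$ be the angles between $\mu$ and $\ker P_j$ in the inner products $\Sigma^{-1}$ and $\Sigma_0^{-1}$. Invertible lower triangular matrices preserve $\ker P_j$. Hence $\sin^2\psi_j=F(j)$ and $\sin\psi_j^0=\|P_jQe_r\|$. Equation 7 and Lemma B.2 give

$$\tan\frac{\psi_j}2\le\kappa t_-<\sqrt{t_-t_+}\quad(j<r),\qquad\tan\frac{\psi_j}2\ge\frac{t_+}\kappa>\sqrt{t_-t_+}\quad(r\le j<m).$$

Together with $F(m)=1$, this shows that $F$ first exceeds $\tau$ at $r$.

(ii) It suffices to treat $m=2$, since we can append independent, exactly observed components. We may also assume $\kappa^2t_-=t_+$. Indeed, if $\delta\ge\pi/4$, lower $\delta$ to $\pi/4$ and $\eta$ to zero. Otherwise, lower $\eta$ until equality holds.

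Let $\mu=(\sin\psi_*,\cos\psi_*)^\top$, and let $u_\pm$ be the orthonormal vectors along $\mu\pm e_2$. Define

$$\Sigma_{(1)}^{-1}=u_+u_+^\top+\kappa^2u_-u_-^\top,\qquad\Sigma_{(2)}^{-1}=\kappa^2u_+u_+^\top+u_-u_-^\top.$$

In each of these inner products, $\mu$ and $e_2$ have equal length. The tangent of half their angle is $\kappa\sqrt{t_-t_+}=t_+$ in the first and $\sqrt{t_-t_+}/\kappa=t_-$ in the second.

Let $G_{(r)}$ be the Cholesky factor of $\Sigma_{(r)}$. Then $G_{(r)}^{-1}\mu$ makes angle $\delta$ with the $r$-th axis. It is therefore a multiple of $Qe_r$ for a rotation $Q$ of gap $\varepsilon$. Lemma B.1(ii) gives a system with root cause $r$, signal covariance $\Sigma_{(r)}$ and fault mean $\mu$. Add Gaussian noise of covariance $I-\Sigma_{(r)}$, which lies between $0$ and $\eta\Sigma_{(r)}$. For both $r=1$ and $r=2$, the latents follow $\mathcal N(0,I)$ before the fault and $\mathcal N(\mu,I)$ after it. □

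*Proof of Proposition 4.1.* Identify a linear function $w^\top\zeta_t$ with the vector $w$. The matrix $T^\top$, with $T=L^{-1}ML$, then maps each state to its latent. For any subspace $U$, each unit vector of $U$ is within $\varepsilon$ of $T^\top U$. The two subspaces have equal dimension, so their orthogonal projections differ by at most $\varepsilon$.

Fix $c$ and let $U$ be spanned by the states of its parents. Then $e_c\perp U$, and adding the state of $c$ gives $U'=U\oplus\mathbb Re_c$. The standardized residual of $c$ is a unit vector $q\in T^\top U'$ orthogonal to $T^\top U$. Its projections onto $U$ and onto $U'^\perp$ thus have norm at most $\varepsilon$, so $q_c^2\ge1-2\varepsilon^2$. Its squared shift $q_r^2\vartheta_r^2$ is at least $(1-2\varepsilon^2)\vartheta_r^2$ if $c=r$, and at most $2\varepsilon^2\vartheta_r^2$ otherwise. The first bound exceeds the second when $\varepsilon<1/2$. □

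## C Proofs for the Phase Transition

Throughout this appendix, $\varepsilon\le1/\sqrt2$.

### C.1 The Possible Shifts of One Root Cause

Call a pair $(a,d)\in[0,\varepsilon]^2$ *admissible* when

$$ad\le\rho\Big(\sqrt{\varepsilon^2-a^2}+\sqrt{\varepsilon^2-d^2}\Big), \tag{8}$$

and write $b=\sqrt{1-a^2-d^2}$. The numbers $a$, $b$ and $d$ will be the sizes of the shift before, at and after the root cause.

**Lemma C.1 (Admissible pairs).** *If $\operatorname{gap}(Q)\le\varepsilon$, then $a=\|P_{r-1}Qe_r\|$ and $d=\|P_r^\perp Qe_r\|$ form an admissible pair. Conversely, for every admissible pair, $(a,b,d)^\top$ is the middle column of a $3\times3$ orthogonal matrix of gap at most $\varepsilon$.*

*Proof.* Equation 7 gives $a,d\le\varepsilon$. Put $\bar a=\sqrt{1-a^2}$ and $\bar d=\sqrt{1-d^2}$. Define $\alpha_*,\beta_*\in[0,\pi/4]$ by $\bar a\cos\alpha_*=\bar d\cos\beta_*=\rho$. The right side of Equation 8 equals $\bar a\bar d\sin(\alpha_*+\beta_*)$.

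The case $ad=0$ is immediate. Otherwise the vectors

$$u=Q^\top P_{r-1}Qe_r/a,\qquad v=Q^\top P_r^\perp Qe_r/d$$

are orthonormal, with $u_r=a$ and $v_r=d$. The gap bound gives $\|P_{r-1}u\|\ge\rho$ and $\|P_r^\perp v\|\ge\rho$. The parts of $u$ before and after $r$ therefore have norms $\bar a\cos\alpha$ and $\bar a\sin\alpha$, with $0\le\alpha\le\alpha_*$. Those of $v$ have norms $\bar d\sin\beta$ and $\bar d\cos\beta$, with $0\le\beta\le\beta_*$. Orthogonality and the Cauchy–Schwarz inequality give

$$ad\le\bar a\bar d\sin(\alpha+\beta)\le\bar a\bar d\sin(\alpha_*+\beta_*).$$

For the converse, choose $\alpha\in[0,\alpha_*]$ and $\beta\in[0,\beta_*]$ with $ad=\bar a\bar d\sin(\alpha+\beta)$. The vectors $(\bar a\cos\alpha,\,a,\,-\bar a\sin\alpha)$ and $(-\bar d\sin\beta,\,d,\,\bar d\cos\beta)$ are orthonormal. Use them as the first and third rows, and choose the sign of the second row so that its middle entry is $b$. Since $Q_{11},Q_{33}\ge\rho$, the gap is at most $\varepsilon$. □

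**Lemma C.2 (The first tie).** *(i) If $\varepsilon<\varepsilon_\star$, every admissible pair has $b>\max(a,d)$. (ii) If $\varepsilon_\star\le\varepsilon<1/\sqrt2$, some admissible pair has $d=b$ and $a^2\le3\gamma$.*

*Proof.* We first test ties. Let $\varepsilon^2\le3/8$, $a,d\le\varepsilon$ and $d=b$, so that $a^2=1-2d^2$. Then $5/16\le d^2\le3/8$ and $\varepsilon^2\ge1/3$. Consequently

$$w_0:=a^2d^2/\rho^2\ge9/64>1/8\ge|d^2-a^2|.$$

Put $x=\sqrt{\varepsilon^2-a^2}$, $y=\sqrt{\varepsilon^2-d^2}$ and $w_1=(x+y)^2\ge|d^2-a^2|$. Admissibility means $w_0\le w_1$, so we only need the case $w_1>0$.

The function $f(w)=w+(d^2-a^2)^2/w$ is strictly increasing for $w\ge|d^2-a^2|$, and $f(w_1)=2(x^2+y^2)$. Using $a^2+d^2=1-b^2$, expansion gives

$$f(w_0)-f(w_1)=\Big(\sqrt{w_0}+\frac{1-b^2}{\sqrt{w_0}}\Big)^2-4.$$

The tie is therefore admissible exactly when

$$|ad/\rho-1|\le b. \tag{9}$$

(i) Note that $\varepsilon_\star^2<3/8$. By symmetry, suppose an admissible pair has $d\ge b$. Lowering $a$ preserves Equation 8, so we may assume $d=b$. Equation 9 then gives $\rho\le b\sqrt{1-2b^2}/(1-b)$. By Equation 4, $\varepsilon\ge\varepsilon_\star$.

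(ii) At $\varepsilon=\varepsilon_\star$, take $d=b_\star$ and $a^2=1-2b_\star^2<0.3$. Both $a$ and $d$ are below $\varepsilon_\star$, and Equation 9 holds with equality. By Lemma C.1, the pair stays admissible at larger $\varepsilon$. This settles $\varepsilon^2\le0.4$, where $3\gamma\ge0.3$. For $\varepsilon^2>0.4$, take $d=\varepsilon$ and $a^2=2\gamma$. Equation 8 reduces to $\varepsilon^4-3\varepsilon^2+1\le0$, which holds there. □

### C.2 Sample Complexity

*Proof of Theorem 3.2.* Part (iii) follows from the construction in Theorem 3.1(ii) at $\eta=0$, where $|\vartheta_r|=1$. For the other parts, Lemma B.1 gives

$$y=\lambda Qe_r+g,\qquad g\sim\mathcal N(0,I),\qquad\lambda^2\ge n.$$

**Part (i).** By compactness and Lemma C.2, $b-\max(a,d)\ge\sigma>0$ on all admissible pairs, where $\sigma$ depends only on $\varepsilon$. The maximum rule succeeds if $\max_c|g_c|<\sqrt n\,\sigma/2$. This fails with probability at most $2me^{-n\sigma^2/8}$, so $n\ge8\ln(8m)/\sigma^2$ suffices.

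For the lower bound, take $L=M=I$ and $\vartheta=e_r$. Each law of $y$ has divergence $n/2$ from $\mathcal N(0,I)$. Fano's inequality bounds the average success probability by $(n/2+\ln2)/\ln m$. Hence $n^\star\ge\frac12\ln m$.

**Part (ii), upper bound.** The differences $\hat E_j-\lambda^2F(j)$ are partial sums of independent centred variables with total variance $4\lambda^2+2m$. By Equation 7, HALFWAY succeeds if all of them are below $2\gamma\lambda^2/3$ in absolute value. Kolmogorov's maximal inequality bounds the failure probability by

$$\frac9{\gamma^2n}+\frac{9m}{2\gamma^2n^2}.$$

This is at most $1/4$ once $n\ge\max(72/\gamma^2,\,6\sqrt m/\gamma)$.

**Part (ii), the hard systems.** Let $h=\lfloor m/2\rfloor-1\ge m/5$. Arrange a head of $h$ components, two components $i$ and $j$, and a tail of $h$ components, in this order. A leftover component is isolated. Draw edges from the head to $i$ and $j$, from $i$ to $j$, and from $i$ and $j$ to the tail. There are $4h+1<2m$ edges.

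Take the tie of Lemma C.2(ii). Let $p$ and $q$ be unit vectors with entries $\pm h^{-1/2}$, supported on the head and the tail respectively. We construct systems on this graph with $\Sigma=I$ and

$$\mu=ap+be_i+be_j\ \text{ for root cause }i,\qquad\mu=be_i+be_j+aq\ \text{ for root cause }j. \tag{10}$$

For root cause $i$, let $Z$ have columns $p,e_i,e_j$, and take $Q_3$ from Lemma C.1 with middle column $(a,b,b)$. For root cause $j$, let $Z$ have columns $e_i,e_j,q$, and use the middle column $(b,b,a)$.

Arveson's formula gives a lower triangular $R_3$ with $\|R_3-Q_3^\top\|\le\varepsilon$. Flip the signs of rows of $R_3$, and of the matching columns of $Q_3$, to make the diagonal of $R_3$ positive. The choice $\vartheta_r=\pm1$ absorbs the flip. The diagonal entries are eigenvalues of $R_3$, so they lie in $[1-\varepsilon,1+\varepsilon]$.

Let $\Lambda$ be diagonal, equal to $(R_3)_{ll}$ on the support of column $l$ of $Z$ and to one elsewhere. Put

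$$Q=I+Z(Q_3-I)Z^\top,\qquad R=\Lambda+Z(R_3-\operatorname{diag}R_3)Z^\top.$$

The matrix $R-Q^\top$ acts as $R_3-Q_3^\top$ on the range of $Z$ and as $\Lambda-I$ on its orthogonal complement, and it preserves both. Hence its norm is at most $\varepsilon$. The off-diagonal entries of $R$ lie on the edges. The system $L=R^{-1}$, $M=QR$ therefore respects the graph, has smearing at most $\varepsilon$, and satisfies $\hat z_t=Q\zeta_t$. This gives Equation 10.

**Part (ii), lower bound.** The statistic $y$ is sufficient. Draw the signs of $p$ and $q$ uniformly. Each of the two resulting mixture laws of $y$ has chi-square divergence

$$\cosh(na^2/h)^h-1\le\exp\big(n^2a^4/(2h)\big)-1$$

from $\mathcal N(\sqrt n\,b(e_i+e_j),I)$. If $n\le\sqrt h/(6\gamma)$, the two mixtures are within total variation $\sqrt{e^{1/8}-1}<1/2$. The average success probability is then below $3/4$.

Finally, plane rotations on the edge $i\to j$ give systems with $\Sigma=I$ and means $\rho e_i+\varepsilon e_j$ and $\varepsilon e_i+\rho e_j$, for root causes $i$ and $j$ (Lemma B.1). These means are at distance $\sqrt2(\rho-\varepsilon)\le2\sqrt2\gamma$. By Pinsker's inequality, the total variation over $n$ samples is at most $\sqrt{2n}\,\gamma$. Hence $n^\star\ge1/(8\gamma^2)$. □

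*Proof of Proposition 3.3.* (i) With $T=L^{-1}ML$, the matrix $S=(TT^\top)^{1/2}=(L^{-1}\Sigma L^{-\top})^{1/2}$ is known. The matrix $O=S^{-1}T$ is orthogonal, $S^{-1}L^{-1}\hat z_t=O\zeta_t$, and $\|S-O^\top\|\le\varepsilon$.

Let $\omega$ be an eigenvalue of $O^\top$ with unit eigenvector $x$. Then $|\omega|=1$, and $\omega$ is within $\varepsilon$ of the positive number $x^*Sx$. Hence $\operatorname{Re}\omega\ge\rho$, which gives $(O+O^\top)/2\succeq\rho I$. Thus $O_{rr}\ge\rho$, and the other entries of column $r$ are at most $\varepsilon$ in absolute value. The argument of part (i) above applies with $\sigma=\rho-\varepsilon$.

(ii) On the plane of the two components $r$ and $r'$, let

$$T_\pm=\frac12\begin{pmatrix}1&\mp1\\\pm1&1\end{pmatrix},$$

and extend by the identity. Then $\|T_\pm-I\|=1/\sqrt2$, $T_+T_+^\top=T_-T_-^\top$ and $T_+e_r=T_-e_{r'}$. Take $M=LT_\pm L^{-1}$. □

## D Proofs for Several Root Causes

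Partition the components into $N=2k+1$ consecutive blocks, some possibly empty, and let $\ell(c)$ be the block of $c$. Define $\mathcal S(Y)_{cc'}=\operatorname{sign}(\ell(c')-\ell(c))\,Y_{cc'}$.

**Lemma D.1 (Block form of Mathias's bound).** $\|\mathcal S(Y)\|\le\big(2+\frac2\pi\ln k\big)\|Y\|$.

*Proof.* Let $\phi_l=(2l-1)\pi/N$ for $l=1,\dots,N$. For integers $p\ge1$,

$$\cot(\phi/2)\sin p\phi=1+2\sum_{s=1}^{p-1}\cos s\phi+\cos p\phi.$$

Moreover, $\sum_l\cos s\phi_l=0$ for $0<s<N$. Hence $\operatorname{sign}(p)=\frac1N\sum_l\cot(\phi_l/2)\sin p\phi_l$ for $|p|<N$.

Multiplying each entry of $Y$ by $\sin((\ell(c')-\ell(c))\phi)$ produces $(U^*YU-UYU^*)/(2\mathrm i)$, where $U=\operatorname{diag}(e^{\mathrm i\ell(c)\phi})$. This does not increase the norm. The norm of $\mathcal S$ is therefore at most

$$\frac1N\sum_{l=1}^N|\cot(\phi_l/2)|\le\frac4\pi\sum_{l=1}^k\frac1{2l-1}\le2+\frac2\pi\ln k.\qquad\square$$

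*Proof of Theorem 3.4.* Normalize $\|\vartheta\|=1$. By Lemma B.1, $\xi=Q\vartheta$ and $\|Q^\top P_jQ-P_j\|\le\varepsilon$. This gives the first bound of Equation 5.

**The angle.** Put $K=L^{-1}ML-I$. For $0\le s\le1$, factor $I+sK=R_sQ_s$ as in Lemma B.1. The factors are smooth in $s$, with $Q_0=I$ and $Q_1=Q$. Differentiation gives

$$Y:=R_s^{-1}KQ_s^\top=R_s^{-1}\dot R_s+X,\qquad X=\dot Q_sQ_s^\top,\qquad\|Y\|\le\frac{\varepsilon}{1-s\varepsilon}.$$

The matrix $X$ is skew-symmetric and agrees with $Y$ above the diagonal.

Choose the blocks so that each root cause is a block of its own, and set

$$X'=\mathcal S\Big(\frac{Y+Y^\top}2\Big)+\frac{Y-Y^\top}2.$$

This matrix is skew-symmetric and agrees with $X$ above the block diagonal. Thus $X-X'$ is skew-symmetric and block diagonal. It vanishes on blocks of size one, so $(X-X')\vartheta=0$. By Lemma D.1, $\|X'\|\le(3+\frac2\pi\ln k)\|Y\|$.

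Let $\omega_s=\angle(Q_s\vartheta,\vartheta)$. Since $X'Q_s\vartheta\perp Q_s\vartheta$,

$$\Big|\frac{d}{ds}\cos\omega_s\Big|=|\langle XQ_s\vartheta,\vartheta\rangle|=|\langle X'Q_s\vartheta,\vartheta\rangle|\le\|X'\|\sin\omega_s.$$

Hence $|\dot\omega_s|\le\|X'\|$ wherever $0<\omega_s<\pi$. The angle is continuous and starts at zero, so integration gives the second bound of Equation 5.

**Lower bound on $\varepsilon_k$.** Two systems that share $(\Sigma,\mu)$ share $\xi$. Faults with disjoint supports are orthogonal, so one of them makes an angle of at least $\pi/4$ with $\xi$. Equation 5 then gives the left side of Equation 6.

**Upper bound on $\varepsilon_k$.** Group $m=2k$ components into $k$ consecutive pairs. Let

$$C_{il}=\frac1{1+|i-l|}\quad(1\le i,l\le k),\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad X=C\otimes J.$$

By the Perron–Frobenius theorem, $C$ has a top eigenvector $v$ with positive entries. Its eigenvalue satisfies

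$$\lambda_1\ge\frac1k\sum_{i,l}C_{il}=1+\frac2k\sum_{p=1}^{k-1}\frac{k-p}{p+1}\ge2\ln k-3.$$

The matrix $X$ links odd components only to even ones. Each corner $P_j^\perp XP_j$ is therefore a direct sum of two blocks. Up to sign and ordering, each block is a submatrix of the Hilbert matrix $(1/(1+p+q))_{p,q\ge0}$, whose norm is $\pi$ (Hardy et al., 1934). Since $X$ is skew-symmetric, $\|P_jX-XP_j\|\le\pi$.

Put $s=\pi/(4\lambda_1)$ and $Q_\pm=e^{\pm sX}$. These matrices are orthogonal and are transposes of each other. The identity

$$P_je^{sX}-e^{sX}P_j=\int_0^se^{uX}(P_jX-XP_j)e^{(s-u)X}\,du$$

gives $\operatorname{gap}(Q_\pm)\le\pi s\le\pi^2/(8\ln k-12)$, which is below one for $k\ge16$.

On the plane $v\otimes\mathbb R^2$, the matrices $Q_\pm$ rotate by $\pm\pi/4$. Hence

$$Q_+(v\otimes e_1)=Q_-(v\otimes e_2).$$

The first fault is supported on all odd components and the second on all even components. Lemma B.1(ii) with $G_0=I$ turns them into two Gaussian systems with identical laws. □

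## E Scope and Applicability

**What the guarantees need.** The upper bounds of Theorems 3.1 and 3.2 use smearing only through $\operatorname{gap}(Q)\le\varepsilon$. The singular values of the leading $j\times j$ block of $Q$ are the canonical correlations between the first $j$ noise-free latents and the first $j$ states. It therefore suffices that all these correlations are at least $\rho$. HALFWAY works whenever their squares exceed one half.

**What the lower bounds cover.** They are worst-case statements about methods that see the latents and the edges. Equivalently, they cover all methods on systems with one sensor per component and unknown gains and cross-talk, subject to Definition 2.1. A known sparse sensor-to-component association, or non-Gaussian data, can carry further information.

**What remains open.** Theorem 3.2 treats the healthy covariance as known and the sensors as noise-free. The exact tolerance of regression on parents, over all graphs, lies between $1/2$ and $\varepsilon_\star$. The results are theoretical, and we have not estimated $\varepsilon$ or evaluated HALFWAY on benchmark data.
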